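\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathscr{X}}

\title{The Optimal Robustness of Estimator Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Phillips proved that the breakdown point of a composite estimator is the product of the breakdown points of its stages, provided the inner stages satisfy an ``onto'' condition. For $L$ translation equivariant stages this product is at most $2^{-L}$. We study composition without that condition. For two stages we give sharp finite sample bounds, answering a question of theirs, and a necessary and sufficient condition for the product rule. For two equivariant stages we find the exact range of possible breakdown points. Our main result is that the best breakdown point of $L$ translation equivariant stages, applied to large groups, is
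\[
\exp\big(-\pi\sqrt{L/3}+O(\log L)\big).
\]
So robustness must vanish with depth, but it need not vanish exponentially, and the iterated median is far from optimal.
\end{abstract}

\section{Introduction}

Large data sets are often summarized in stages. Small groups of readings are reduced to one value each, these values are grouped and reduced again, and only the last value is inspected. An adversary who knows the grouping can concentrate outliers where they do most harm. It is natural to ask how much robustness is lost in this way, and how much of the loss can be avoided.

The usual measure is the \emph{breakdown point}~\cite{Ham71,DH83}, the least fraction of corrupted data that can make an estimate unbounded. A constant estimator never breaks down, so optimal breakdown points are sought among equivariant estimators~\cite{DG05}. For location, the basic requirement is \emph{translation equivariance}: shifting all inputs by $t$ shifts the output by $t$. One such estimator has asymptotic breakdown point at most $1/2$, and the median attains this~\cite{LR91}.

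\paragraph{The Product Rule.}
Rousseeuw and Bassett~\cite{RB90} showed that $L$ levels of medians on groups of size $n$, the \emph{remedian}, have breakdown point $(\lceil n/2\rceil/n)^L$, which tends to $2^{-L}$. Labo~\cite{Labo24} surveys later work and allows the group size to vary between levels. The general theory is due to Tang and Phillips~\cite{TP16}. Their main theorem says that stages with asymptotic breakdown points $\beta_1$ and $\beta_2$ compose to breakdown point $\beta_1\beta_2$. Its key hypothesis is that the fraction of outliers that breaks the first stage is also enough to steer it from every sample to every output. They extend the rule to more stages and conclude that robustness decays exponentially with depth. Without the hypothesis they prove the lower bound $\beta_1\beta_2$. They leave a tight finite sample bound open.

\subsection{Examples Beyond the Product Rule}

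\paragraph{Percentiles.}
The $25$th percentile followed by the $75$th has breakdown point $3/16$, although each stage has breakdown point $1/4$~\cite{TP16}. The direction in which the first stage breaks cheaply is the one in which the second is strongest. Still, percentiles never improve on medians. On large groups, a chain of quantiles $p_1,\dots,p_L$ has breakdown point
\begin{equation}\label{eq:quant}
\min\Big\{\prod_\ell p_\ell,\ \prod_\ell(1-p_\ell)\Big\}\le 2^{-L},
\end{equation}
the two products being the costs of reaching $-\infty$ and $+\infty$.

\paragraph{Informative Failures.}
A stage that is about to break down may choose \emph{which} large value to report. That value can describe its inputs, and a later stage can use the description to repair the damage. Equivariance limits this idea, because every value is also the honest output on some clean, shifted sample. No report can therefore be recognized as a failure with certainty. Our main result measures what can be gained in spite of this ambiguity.

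\subsection{Main Results}

\begin{itemize}
\item Let $b$ denote the number of outliers needed for breakdown. We prove $b_1b_2\le b\le h_1b_2$, where $h_1$ is a covering number of the first stage that is at most the onto number of~\cite{TP16}. For every first stage satisfying a mild regularity condition, both bounds are attained. So the product rule holds for all second stages exactly when $h_1=b_1$ (Theorem~\ref{thm:general} in Subsection~\ref{sec:two}).

\item For translation equivariant stages, with no onto hypothesis,
\[
\beta_1\beta_2\le\beta\le\min\{\beta_1(1-\beta_2),\ (1-\beta_1)\beta_2\},
\]
and in dimension at least two every value in this range occurs (Theorem~\ref{thm:range} in Subsection~\ref{sec:two}). In particular, two stages cannot exceed $1/4$.

\item For every $L$ and all group sizes, there are $L$ translation equivariant stages whose composition has breakdown point at least $e^{-\pi\sqrt{L/3}}/(44L^2)$ (Theorem~\ref{thm:lower} in Subsection~\ref{sec:lower}). We know of no earlier equivariant composition that exceeds $2^{-L}$ in the limit of large groups.

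\item This is optimal up to a polynomial factor in $L$: with groups of size at least $L^2$, no equivariant composition exceeds $(eL)^8e^{-\pi\sqrt{L/3}}$. For all group sizes of at least two, the optimum is $e^{-\Theta(\sqrt L)}$ (Theorem~\ref{thm:upper} in Subsection~\ref{sec:upper}).

\item The ceiling $2^{-L}$ returns if the stages commute with reflection, or if they are continuous and one-dimensional (Theorem~\ref{thm:tame} in Subsection~\ref{sec:upper}).
\end{itemize}

\section{Optimal Robustness of Composite Estimators}

\subsection{Definitions of Breakdown and Covering Numbers}

An \emph{estimator} is a map $E:\X^n\to\X'$, where $\X$ and $\X'$ are metric spaces. It is \emph{symmetric} if it ignores the order of its inputs. Our bounds do not require symmetry, and all stages that we construct are symmetric. For $B\subset\X$, let $\D(B,m)$ be the set of samples with at most $m$ entries outside $B$. The sample size will be clear from the context.

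\paragraph{Breakdown Number.}
For an estimator with unbounded range, define
\[
b(E)=\min\{m\ge 0 : E(\D(B,m))\text{ is unbounded for some bounded }B\}.
\]
The \emph{breakdown point} is $b(E)/n$. This is the notion used in~\cite{TP16}: when $b(E)\ge1$, the quantity $g_E(n)$ of that paper equals $b(E)-1$. For a family of estimators, the \emph{asymptotic breakdown point} is the limit of $b(E)/n$.

\paragraph{Covering Number.}
If $E$ is onto, define
\[
h(E)=\min\{m\ge0 : E(\D(B,m))=\X'\text{ for some bounded }B\}.
\]
The onto number $f_E(n)$ of~\cite{TP16} is the least $m$ such that every output can be reached from \emph{every} sample by changing $m$ entries. Taking $B$ to be the set of entries of one sample shows that $b(E)\le h(E)\le f_E(n)$.

\paragraph{Regular and Equivariant Estimators.}
Call $E$ \emph{regular} if each bounded subset of $\X'$ lies in $E(B^n)$ for some bounded $B$. Call $E:(\R^d)^n\to\R^d$ \emph{equivariant} if
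\[
E(x_1+t,\dots,x_n+t)=E(x_1,\dots,x_n)+t\qquad\text{for all }t\in\R^d.
\]
Constant samples show that equivariant estimators are regular. Regular estimators are onto.

\begin{remark}
The covering number can be much smaller than the onto number. For odd $n\ge3$, let $E$ return the mean if the median lies in $[-1,1]$, and the median otherwise. The samples $(0,\dots,0,ny)$ give $b(E)=h(E)=1$. The sample $(5,\dots,5)$ gives $f_E(n)>n/2$.
\end{remark}

\subsection{Two-level Composition}\label{sec:two}

Let $E_1:\X_1^k\to\X_2$ and $E_2:\X_2^n\to\X_3$. Their composition acts on $n$ groups of $k$ points by
\[
E(P_1,\dots,P_n)=E_2\big(E_1(P_1),\dots,E_1(P_n)\big).
\]
Write $b_i=b(E_i)$ and $h_1=h(E_1)$. In this subsection we assume $b_1,b_2\ge1$.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] $b(E)\ge b_1b_2$.
\item[(b)] If $E_1$ is regular, then $b(E)\le h_1b_2$. The same holds if $E_1$ is onto and $E_2$ can be made unbounded by replacing $b_2$ entries of one fixed sample.
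\item[(c)] If $E_1$ is regular and $1\le r\le n$, each of these two bounds is attained by a symmetric real-valued $E_2$ with $b_2=r$.
\end{enumerate}
Hence a regular $E_1$ satisfies $b(E)=b_1b_2$ for every $E_2$ if and only if $h_1=b_1$.
\end{theorem}

\begin{proof}
Parts (a) and (b) refine the counting arguments of~\cite{RB90,TP16}.

(a) Suppose fewer than $b_1b_2$ points lie outside a bounded set $B$. Then at most $b_2-1$ groups contain $b_1$ or more of them. The other groups have outputs in the bounded set $B'=E_1(\D(B,b_1-1))$. So the final output lies in the bounded set $E_2(\D(B',b_2-1))$.

(b) Choose a bounded $B'$ such that $E_2(\D(B',b_2))$ is unbounded. Under the second hypothesis we can choose $B'$ finite. In both cases $B'\subset E_1(B^k)$ for some bounded $B$. Enlarge $B$ so that $E_1(\D(B,h_1))=\X_2$. Then each sample in $\D(B',b_2)$ is the list of outputs of $n$ groups that have at most $h_1b_2$ points outside $B$ in total.

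(c) Fix $o\in\X_2$. For an unbounded $S\subset\X_2$, let $E_2^S(z_1,\dots,z_n)$ be the $r$th largest of the scores $\operatorname{dist}(z_i,o)\mathbf 1_S(z_i)$. Then $b(E_2^S)=r$. If $S=\X_2$, breaking $E_1$ in $r$ groups breaks the composition, so $b(E)=b_1r$.

Next let $B_p$ be the ball of radius $p$ about a fixed point of $\X_1$. Choose $y_p\notin E_1(\D(B_p,h_1-1))$ for $p=1,2,\dots$, and let $S=\{y_1,y_2,\dots\}$. Since $y_p\notin E_1(B_p^k)$, regularity implies that $S$ is unbounded. A group in $\D(B_p,h_1-1)$ cannot output $y_q$ with $q\ge p$, so such groups have uniformly bounded scores. If fewer than $h_1r$ points lie outside $B_p$, all but at most $r-1$ groups are of this kind. Thus $b(E)\ge h_1r$.
\end{proof}

\begin{remark}
The second hypothesis in (b) is the one made in~\cite[Theorem 2]{TP16}. Since $h_1\le f_{E_1}(k)$, that theorem follows on dividing by $nk$. In the notation of that paper, our bounds read
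\[
(g_{E_1}(k)+1)(g_{E_2}(n)+1)\ \le\ g_E(nk)+1\ \le\ h_1\,(g_{E_2}(n)+1).
\]
By (c) neither side can be improved, which answers the finite sample question in~\cite[Section 5]{TP16}.
\end{remark}

For equivariant stages the covering number can be eliminated.

\begin{theorem}\label{thm:range}
If $E_1$ and $E_2$ are equivariant on $\R^d$, then
\[
b_1b_2\le b(E)\le\min\{b_1(n-b_2+1),\ (k-b_1+1)b_2\}.
\]
So if $b_1/k\to\beta_1$ and $b_2/n\to\beta_2$, every limit point $\beta$ of $b(E)/(nk)$ satisfies
\begin{equation}\label{eq:range}
\beta_1\beta_2\le\beta\le\min\{\beta_1(1-\beta_2),\ (1-\beta_1)\beta_2\}.
\end{equation}
For $d\ge2$ and $\beta_1,\beta_2\in(0,1/2]$, every $\beta$ satisfying \eqref{eq:range} occurs.
\end{theorem}

\begin{proof}
Give $E_2$ a sample with $n-b_2+1$ entries equal to $y$ and the rest equal to $0$. Subtracting $y$ leaves at most $b_2-1$ nonzero entries. So the output is $y+O(1)$, uniformly in $y$. Now take a group with $b_1$ outliers and an arbitrarily large output $y$. Use $n-b_2+1$ copies of it, and let the other groups equal a fixed sample with output $0$. This gives $b(E)\le b_1(n-b_2+1)$.

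In the same way, $E_1$ maps the sample with $k-b_1+1$ entries $y$ and the rest $0$ to $y+\delta(y)$, where $\delta$ is bounded. Subtracting $\delta(y)$ from all entries gives output exactly $y$. Hence $h_1\le k-b_1+1$, and Theorem~\ref{thm:general} gives the remaining bounds.

For the last claim, use coordinatewise quantiles. The breakdown point of a coordinatewise estimator is the minimum over its coordinates. Let $E_1$ take the $\beta_1$-quantile in every coordinate. Let $E_2$ take the $(1-\beta_2)$-quantile in the first coordinate and the $q$-quantile in the others, where $q=\beta/\beta_1\in[\beta_2,1-\beta_2]$. These stages have asymptotic breakdown points $\beta_1$ and $\beta_2$. By \eqref{eq:quant}, the first coordinate of the composition attains the right side of \eqref{eq:range}. The others have breakdown point $\min\{\beta,(1-\beta_1)(1-q)\}=\beta$.
\end{proof}

The product of the two upper bounds in \eqref{eq:range} is at most $1/16$. So $\beta\le1/4$, and the median of medians is optimal for two levels. We now show that this fails for many levels.

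\subsection{Multi-level Composition with Subexponential Loss}\label{sec:lower}

A \emph{pipeline} of depth $L$ consists of equivariant estimators $E_\ell:(\R^d)^{n_\ell}\to\R^d$ for $\ell=1,\dots,L$. Put $N_\ell=n_1\cdots n_\ell$ and $N_0=1$. Define $F_0(x)=x$ and
\[
F_\ell(X_1,\dots,X_{n_\ell})=E_\ell\big(F_{\ell-1}(X_1),\dots,F_{\ell-1}(X_{n_\ell})\big),
\]
where each $X_i$ has $N_{\ell-1}$ entries. Each $F_\ell$ is equivariant.

\begin{theorem}\label{thm:lower}
For all $d$, $L$ and $n_1,\dots,n_L$, there is a pipeline of symmetric Borel estimators with
\[
\frac{b(F_L)}{N_L}\ \ge\ \frac{e^{-\pi\sqrt{L/3}}}{44L^2}.
\]
\end{theorem}

It suffices to treat $d=1$ and apply the result in each coordinate. Each stage will output $\theta+Q^\kappa$, where $\theta$ is a provisional center and the exponent $\kappa$ names an approximate histogram around $\theta$. Passing summaries of distributions up a tree is a familiar idea~\cite{ACHPWY13}. The difficulty here is that the summary is added to the location estimate, and a later stage cannot tell the two apart. We handle this with a randomized procedure for reading a number, whose statistics bound from below the fraction of outliers needed to produce that number. The estimators use only expectations, so they are deterministic.

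\paragraph{Parameters.}
Set
\[
\tau=\frac{\pi}{\sqrt3},\qquad \eta=\frac1{16L^2},\qquad Q=3^{L+1},\qquad
\alpha_j=\eta e^{-\tau\sqrt j},\qquad
M_{j,\ell}=\prod_{i=j+1}^{\ell}\Big(1-\frac{\alpha_i}{\alpha_j}\Big),
\]
for $1\le j\le L$ and $0\le\ell\le L$. In particular $M_{j,\ell}=1$ when $j\ge\ell$.

\begin{lemma}\label{lem:const}
We have $M_{j,\ell}\ge e^{-1-\tau\sqrt\ell}$. If $j<\ell$, then $1-\alpha_\ell/\alpha_j\ge1/(2L)$.
\end{lemma}

\begin{proof}
We may assume $j<\ell$. The function $\varphi(t)=-\ln(1-e^{-t})=\sum_{r\ge1}e^{-rt}/r$ is decreasing, with $\int_0^\infty\varphi(t)\,dt=\zeta(2)$ and $\int_0^\infty t\varphi(t)\,dt=\zeta(3)$. Since $\tau^2=2\zeta(2)$,
\[
-\ln M_{j,\ell}\le\int_j^\infty\varphi(\tau\sqrt x-\tau\sqrt j)\,dx
=\frac2{\tau^2}\int_0^\infty(\tau\sqrt j+t)\varphi(t)\,dt
=\tau\sqrt j+\frac{\zeta(3)}{\zeta(2)}\le\tau\sqrt\ell+1.
\]
Also $\tau(\sqrt\ell-\sqrt j)\ge\tau/(2\sqrt L)\ge0.9/L$. By concavity, $1-e^{-0.9/L}\ge(1-e^{-0.9})/L\ge1/(2L)$.
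\end{proof}

\paragraph{Positions and Blocks.}
Call the positive integers \emph{positions}. We split them into consecutive finite \emph{blocks}, labeled cyclically $1,\dots,L,1,\dots,L,\dots$. Position $s$ inherits the label $\lambda_s$ of its block and carries a probability distribution $\nu_s$ on $\Z$.

The block starting at $s_0$ is built as follows. Let $I=\Z\cap[-Q^{s_0},Q^{s_0}]$. List the nonzero measures on $I$ of mass at most $1$ whose point masses are multiples of $\eta/|I|$. Give each of them one position $s$, and let $\nu_s$ be its normalization. Rounding point masses down loses total mass at most $\eta$. So for every measure $\mu$ on $I$ with mass in $[1-3\eta,1]$, some position $s$ of the block satisfies
\begin{equation}\label{eq:dom}
\mu\ge(1-4\eta)\nu_s.
\end{equation}

\paragraph{Reading a Number.}
Let $0\le\ell\le L$. A real number $x$ has \emph{$\ell$-digit} $m$ at position $s$ if
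\[
m\in\{-\ell,\dots,0,1\}\quad\text{and}\quad|x-mQ^s|\le3^\ell Q^{s-1}.
\]
There is at most one such $m$, and there may be none. The \emph{$\ell$-reading} of $x$ keeps a current value $\hat x$, initially $x$. It visits the positions in decreasing order, starting from any $s$ with $Q^{s-1}\ge|x|$. At position $s$ it acts on the $\ell$-digit of $\hat x$:
\begin{itemize}
\item If the digit is $0$, the reading \emph{passes} $s$ and leaves $\hat x$ unchanged.
\item If the digit is $1$ and $\lambda_s\le\ell$, the reading \emph{hits} $s$. It replaces $\hat x$ by $\hat x-Q^s+\xi_s$, where the \emph{seed} $\xi_s\sim\nu_s$ is drawn independently.
\item Otherwise the reading \emph{stops} and pays a penalty. The penalty is $M_{\lambda_s,\ell}$ if there is a digit and it is negative, and $1$ in all other cases.
\end{itemize}
The choice of starting position does not matter. Define
\[
w_{s,\ell}(x)=\Ex[\text{penalty paid at positions}\ge s],\qquad
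v_{s,\ell}(x)=\alpha_{\lambda_s}\Pr[\text{the reading hits }s].
\]
These are Borel functions of $x$ with values in $[0,1]$. Both vanish when $|x|\le Q^{s-1}$.

\paragraph{The Estimator $E_\ell$.}
Given inputs $z_1,\dots,z_{n_\ell}$, let $Z$ be a uniformly random one of them. Call $\theta$ a \emph{center} for the block starting at $s_0$ if
\begin{equation}\label{eq:center}
\Ex\,w_{s,\ell-1}(Z-\theta)<\alpha_\ell\quad\text{and}\quad
\Ex\,v_{s,\ell-1}(Z-\theta)<\alpha_\ell\qquad\text{for all }s\ge s_0.
\end{equation}
Select the first block with label $\ell$ that has a center in $\min_iz_i+\Z$. It exists, because $\min_iz_i$ is a center for every sufficiently late block. Let $s_0$ be its first position. Let $\theta$ be its first center in $\min_iz_i+\Z$, in a fixed enumeration of $\Z$.

Run the $(\ell-1)$-reading of $U=Z-\theta$ down to and including position $s_0$. By Lemma~\ref{lem:const} every penalty is at least $\alpha_\ell/(e\eta)$. So by \eqref{eq:center} this reading stops with probability at most $e\eta<3\eta$. If it does not stop, it passes all positions of the selected block, since they have label $\ell$ and cannot be hit. Its final value $U^*$ then satisfies $|U^*|\le Q^{s_0}$. Thus \eqref{eq:dom} applies to
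\[
\mu(m)=\Pr\big[\text{the reading does not stop and }\lfloor U^*\rfloor=m\big].
\]
Let $\kappa$ be the first position of the block with $\mu\ge(1-4\eta)\nu_\kappa$, and define
\[
E_\ell(z_1,\dots,z_{n_\ell})=\theta+Q^\kappa.
\]
Shifting the inputs shifts $\theta$ equally and leaves $\kappa$ unchanged, so $E_\ell$ is equivariant. It is symmetric. It is Borel because each choice is the first among countably many options to satisfy a Borel condition.

The next lemma says that a stage barely increases any of the statistics, with the single exception of $v_{\kappa,\ell}$.

\begin{lemma}\label{lem:step}
In the notation above, let $y=\theta+Q^\kappa$. Then
\begin{align}
\big(1-\tfrac1{2L}\big)\,w_{s,\ell}(y)&\le\Ex\,w_{s,\ell-1}(Z)&&\text{for all }s,\label{eq:w}\\
(1-4\eta)\,v_{s,\ell}(y)&\le\Ex\,v_{s,\ell-1}(Z)+\eta\,\Ex\,w_{s,\ell-1}(Z)&&\text{for all }s\ne\kappa.\label{eq:v}
\end{align}
\end{lemma}

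\begin{proof}
We couple the $\ell$-reading of $y$ with the $(\ell-1)$-readings of $U$ and $Z$, starting all three at one sufficiently high position.

\emph{The coupling.} First draw $Z$ and read $U=Z-\theta$ down to $s_0$, with independent seeds $\xi'_i$. Define an event $G$ and a seed $\xi_\kappa$ as follows. If this reading does not stop and $\lfloor U^*\rfloor=m$, then with probability $(1-4\eta)\nu_\kappa(m)/\mu(m)$ declare that $G$ occurs and put $\xi_\kappa=m$. If $G$ does not occur, draw $\xi_\kappa\sim\nu_\kappa$ afresh. Then $\Pr[G]=1-4\eta$, and $\xi_\kappa$ has law $\nu_\kappa$ and is independent of $G$.

Draw $\xi_i\sim\nu_i$ for $i\ne\kappa$ independently of everything so far, and read $y$ with the seeds $\xi_i$. This whole reading is independent of $G$.

Finally read $Z$. At position $i\neq\kappa$ use the seed $\xi_i'$ if $i>\kappa$ and $U$ hits $i$, and use $\xi_i$ otherwise. No seed is needed at $\kappa$, because $\lambda_\kappa=\ell$. The choice at $i$ depends only on $Z$ and on seeds at higher positions. So the chosen seeds have the right laws and are independent of each other and of $Z$.

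\emph{Comparing the readings.} Say that $Z$ \emph{crashes} if its reading stops with penalty $1$. Assume that $G$ occurs. We claim that, as long as neither $y$ nor $Z$ has stopped, the current values on arrival at position $i$ satisfy
\begin{equation}\label{eq:inv}
\hat z=\hat u+\hat y-Q^\kappa\quad\text{if }i\ge\kappa,\qquad\qquad|\hat z-\hat y|\le1\quad\text{if }i<\kappa.
\end{equation}
We also claim that, unless $Z$ crashes at $i$, one of the following happens there:
\begin{enumerate}
\item[(A)] neither $y$ nor $Z$ stops, and if $i\ne\kappa$ and $y$ hits $i$, then $Z$ hits $i$;
\item[(B)] both $y$ and $Z$ stop with a negative digit;
\item[(C)] $i>\kappa$, $y$ stops with a negative digit, and $U$ hits $i$.
\end{enumerate}
Initially \eqref{eq:inv} holds because $Z=U+y-Q^\kappa$. Suppose that it holds at $i$ and that $Z$ does not crash at $i$. Then $\hat z$ has an $(\ell-1)$-digit $m_z$, and $m_z=1$ is possible only if $\lambda_i\le\ell-1$.

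First let $i\ne\kappa$. If $i>\kappa$, let $m_u\in\{0,1\}$ be the digit of $\hat u$; on $G$ this reading does not stop. If $i<\kappa$, put $m_u=0$. In both cases \eqref{eq:inv} gives
\[
|\hat y-(m_z-m_u)Q^i|\le2\cdot3^{\ell-1}Q^{i-1}+Q^{i-1}\le3^\ell Q^{i-1}.
\]
So $\hat y$ has $\ell$-digit $m_z-m_u\in\{-\ell,\dots,1\}$. The possibilities are these.
\begin{itemize}
\item If $m_u=m_z=0$, the values in \eqref{eq:inv} do not change.
\item If $m_u=0$ and $m_z=1$, then $y$ and $Z$ hit $i$ with the same seed.
\item If $m_u=m_z=1$, then $U$ and $Z$ hit $i$ with the same seed, and $y$ passes.
\item If $m_u=0$ and $m_z<0$, we have (B). If $m_u=1$ and $m_z\le0$, we have (C).
\end{itemize}
The first three cases give (A) and preserve \eqref{eq:inv}.

Now let $i=\kappa$. Since $\lambda_\kappa=\ell$ and $M_{\ell,\ell-1}=1$, the only way for $Z$ to avoid a crash is to pass. The reading of $U$ also passes, and $\hat u=U^*$. Hence $|\hat y-Q^\kappa|=|\hat z-\hat u|\le3^\ell Q^{\kappa-1}$, so $y$ hits $\kappa$. Its new value $\hat y-Q^\kappa+\lfloor U^*\rfloor$ is within $1$ of $\hat z$. This proves both claims.

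\emph{Taking expectations.} Suppose that $G$ occurs and $y$ hits $s\ne\kappa$. By the claims, $Z$ either hits $s$ or crashes at a position $\ge s$. By independence,
\[
(1-4\eta)\Pr[y\text{ hits }s]\le\Pr[Z\text{ hits }s]+\Ex\,w_{s,\ell-1}(Z).
\]
Multiplying by $\alpha_{\lambda_s}\le\eta$ gives \eqref{eq:v}.

For \eqref{eq:w}, condition on $y$ stopping at a given position $i\ge s$, and on whether it has a negative digit there. Put $j=\lambda_i$.

Suppose first that the digit is negative, $i>\kappa$ and $j<\ell$. Then $y$ pays $M_{j,\ell}$. The conditioning involves only the seeds $\xi_r$ with $r>i$, so it is independent of the pair consisting of $G$ and the reading of $U$. By \eqref{eq:center}, $U$ hits $i$ with probability less than $\alpha_\ell/\alpha_j$. If $G$ occurs and $U$ does not hit $i$, then $Z$ pays at least $M_{j,\ell-1}$ at a position $\ge i$. Since $4\eta=1/(2L)^2$, Lemma~\ref{lem:const} shows that the conditional expected payment of $Z$ at positions $\ge s$ is at least
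\[
\Big(1-\frac{\alpha_\ell}{\alpha_j}-4\eta\Big)M_{j,\ell-1}
\ge\Big(1-\frac1{2L}\Big)\Big(1-\frac{\alpha_\ell}{\alpha_j}\Big)M_{j,\ell-1}
=\Big(1-\frac1{2L}\Big)M_{j,\ell}.
\]

In all other cases (C) is impossible. Since $M_{j,\ell-1}\ge M_{j,\ell}$, on $G$ the reading of $Z$ pays at least as much as that of $y$, at a position $\ge i$. The conditional probability of $G$ is $1-4\eta\ge1-1/(2L)$. Averaging over the conditioning gives \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon_R(X)$ be the fraction of entries of $X$ outside $[-R,R]$, and let $K=1+1/L$. We show by induction on $\ell$ that for every $R>0$ there is a position $\sigma(\ell,R)$ such that
\begin{equation}\label{eq:ind}
\max\{w_{s,\ell}(F_\ell(X)),\ v_{s,\ell}(F_\ell(X))\}\le K^\ell\varepsilon_R(X)
\qquad\text{for all }X\in\R^{N_\ell}\text{ and }s\ge\sigma(\ell,R).
\end{equation}
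For $\ell=0$, any $\sigma$ with $Q^{\sigma-1}\ge R$ works.

For $\ell\ge1$, fix a block $\mathcal I$ with label $\ell$ that starts after $\sigma(\ell-1,R+1)$. Put $\sigma(\ell,R)=1+\max\mathcal I$. Given $X=(X_1,\dots,X_{n_\ell})$, let $Z$ and $\kappa$ correspond to the inputs $z_i=F_{\ell-1}(X_i)$. For $t\in[0,1]$ we have $z_i-t=F_{\ell-1}(X_i-t)$ and $\varepsilon_{R+1}(X_i-t)\le\varepsilon_R(X_i)$. Averaging the induction hypothesis over $i$ gives
\begin{equation}\label{eq:avg}
\max\{\Ex\,w_{s,\ell-1}(Z-t),\ \Ex\,v_{s,\ell-1}(Z-t)\}\le K^{\ell-1}\varepsilon_R(X)
\qquad\text{for }s\ge\min\mathcal I.
\end{equation}
Both $(1-\frac1{2L})^{-1}$ and $(1+\eta)/(1-4\eta)$ are at most $K$. So \eqref{eq:avg} with $t=0$ and Lemma~\ref{lem:step} prove \eqref{eq:ind}, except for the bound on $v_{\kappa,\ell}$ when $\kappa\ge\sigma(\ell,R)$.

In that case $\mathcal I$ precedes the selected block. So the point $t\in[0,1)$ of $\min_iz_i+\Z$ is not a center for $\mathcal I$. By \eqref{eq:center} and \eqref{eq:avg}, this forces $\alpha_\ell\le K^{\ell-1}\varepsilon_R(X)$. Since $v_{\kappa,\ell}\le\alpha_\ell$ everywhere, the induction is complete.

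Now let $\sigma=\sigma(L,R)$, and suppose $|F_L(X)|>3^LQ^{\sigma-1}$. The $L$-reading of $F_L(X)$ cannot pass all positions $\ge\sigma$. Let $s\ge\sigma$ be the highest position that it does not pass. No seed is used above $s$, so either the reading surely hits $s$ or it surely stops there. In the first case $v_{s,L}(F_L(X))\ge\alpha_L$. In the second case $w_{s,L}(F_L(X))\ge\alpha_L$ by Lemma~\ref{lem:const}. So \eqref{eq:ind} gives $\varepsilon_R(X)\ge\alpha_L/K^L\ge\alpha_L/e$.

Thus, for every $R$, the estimator $F_L$ is bounded on $\{X:\varepsilon_R(X)<\alpha_L/e\}$. Hence $b(F_L)/N_L\ge\alpha_L/e$, and the theorem follows because $16e<44$.
\end{proof}

\begin{remark}\label{rem:mean}
Fix any $\Delta>0$. We may redefine each $E_\ell$ to return the mean when its inputs have diameter at most $\Delta$. For such inputs the output $y$ satisfies $|Z-y|\le\Delta$. The comparison used for positions below $\kappa$ then applies at every position $i$ with $Q^{i-1}\ge\Delta$, with $G$ the sure event. So \eqref{eq:w} and \eqref{eq:v} hold at those positions, and the theorem follows as before after increasing $\sigma(\ell,R)$. The modified pipeline returns the exact grand mean on every data set of diameter at most $\Delta$.
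\end{remark}

\subsection{Limits of Multi-level Composition}\label{sec:upper}

The constant $\pi/\sqrt3$ in Theorem~\ref{thm:lower} cannot be improved.

\begin{theorem}\label{thm:upper}
Consider any pipeline of depth $L$ on $\R^d$.
\begin{enumerate}
\item[(a)] If all $n_\ell\ge L^2$, then $b(F_L)/N_L\le(eL)^8\,e^{-\pi\sqrt{L/3}}$.
\item[(b)] If all $n_\ell\ge2$, then $b(F_L)/N_L\le e^{2-\sqrt L/3}$.
\end{enumerate}
\end{theorem}

The classical bound of $1/2$ comes from comparing a sample with a translate of itself~\cite{LR91,DG05}. We make this comparison at every level, translating by the \emph{difference of two cheap outputs} of an earlier level.

\paragraph{The Cost of a Sequence.}
Put $a_\ell=b(F_\ell)/N_\ell$, so that $a_0=1$. For a sequence $y=(y_p)_{p\ge1}$ in $\R^d$, let $m$ be the least integer such that all terms of $y$ lie in $F_\ell(\D(B,m))$ for a single bounded $B$. Define the \emph{cost} $c_\ell(y)=m/N_\ell\in[0,1]$. Then $a_\ell$ is the least cost of an unbounded sequence. By equivariance, bounded sequences have cost $0$, and adding a bounded sequence does not change the cost.

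Apply $E_\ell$ to sequences term by term. Concatenating data sets gives
\begin{equation}\label{eq:concat}
c_\ell\big(E_\ell(z^1,\dots,z^{n_\ell})\big)\le\frac1{n_\ell}\sum_ic_{\ell-1}(z^i).
\end{equation}
Taking all $z^i$ equal shows that $c_\ell\le c_{\ell-1}$, and so $a_\ell\le a_{\ell-1}$.

To prove Theorem~\ref{thm:upper} we may assume $a_L>0$. For $\gamma\ge a_\ell$, define
\[
q_\ell(\gamma)=\frac{\lceil n_\ell a_\ell/\gamma\rceil-1}{n_\ell}\in[0,1),
\qquad\text{so that}\qquad
\frac{a_\ell}\gamma-\frac1{n_\ell}\le q_\ell(\gamma)<\frac{a_\ell}\gamma.
\]

\begin{lemma}\label{lem:diff}
For each $0\le j\le L$ there are numbers $1\ge C_j\ge\dots\ge C_L$ such that
\begin{align}
a_\ell\le C_\ell&\le a_j+\prod_{i=j+1}^\ell\big(1-q_i(a_j)\big)&&(j\le\ell\le L),\label{eq:C1}\\
C_\ell&\le\big(1-q_\ell(C_{\ell-1})\big)C_{\ell-1}&&(j<\ell\le L).\label{eq:C2}
\end{align}
\end{lemma}

\begin{proof}
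Let $z$ and $t$ be sequences, let $\gamma\ge\max\{a_\ell,c_{\ell-1}(z)\}$, and put $q=q_\ell(\gamma)$. Apply $E_\ell$ to $qn_\ell$ copies of $z$ and $(1-q)n_\ell$ zero sequences. By \eqref{eq:concat} the output has cost at most $q\gamma<a_\ell$, so it is bounded. After adding $t$ to all inputs, the output is therefore $t$ plus a bounded sequence. Hence
\begin{equation}\label{eq:transfer}
c_\ell(t)\le q\,c_{\ell-1}(z+t)+(1-q)\,c_{\ell-1}(t).
\end{equation}

Choose an unbounded $y$ with $c_j(y)=a_j$. For each $p$, choose a term $y'_p$ of $y$ with $|y'_p-y_p|\ge p$. Then $y$ and $y'$ have cost at most $a_j$ at every level $\ell\ge j$, and $\delta=y'-y$ is unbounded. Put
\[
C_\ell=\max\{c_\ell(\delta),c_\ell(-\delta)\}\ge a_\ell.
\]
Apply \eqref{eq:transfer} with $\gamma=a_j$ to $(z,t)=(y,\delta)$ and to $(y',-\delta)$. This gives $C_\ell-a_j\le(1-q_\ell(a_j))(C_{\ell-1}-a_j)$, and \eqref{eq:C1} follows. Applying it with $\gamma=C_{\ell-1}$ to $(z,t)=(-\delta,\delta)$ and to $(\delta,-\delta)$ gives \eqref{eq:C2}.
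\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $u_j=\ln(1/a_j)$.

(a) Put $H=1+\ln L$ and $\phi(x)=\sum_{r=1}^Lx^r/r$. On $[0,1]$ the function $\phi$ is $L$-Lipschitz, and it is at most $Hx$ and at most $-\ln(1-x)$. We first show that
\begin{equation}\label{eq:key}
\sum_{i=j}^L\phi(a_i/a_j)\le u_j+7H\qquad(1\le j\le L).
\end{equation}
Let $\ell\ge j$ be the first index at which the product in \eqref{eq:C1} is at most $a_j$. If there is none, let $\ell=L$. Then $\prod_{j<i<\ell}(1-q_i(a_j))\ge a_j$. Since $q_i(a_j)$ is within $L^{-2}$ of $a_i/a_j$,
\[
\sum_{j<i<\ell}\phi(a_i/a_j)\le1+\sum_{j<i<\ell}\phi(q_i(a_j))\le1+u_j.
\]
The terms $i=j$ and $i=\ell$ contribute at most $2H$. If $\ell<L$, then $C_\ell\le2a_j$, and \eqref{eq:C2} gives $a_i\le C_{i-1}-C_i+C_\ell/L^2$ for $i>\ell$. So $\sum_{i>\ell}a_i\le2C_\ell\le4a_j$, and the terms $i>\ell$ contribute at most $4H$. This proves \eqref{eq:key}.

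Now define
\[
T_r(j)=\sum_{i=j}^La_i^r,\qquad\zeta_L=\sum_{r=1}^L\frac1{r^2},\qquad
\Psi_j=8H-\frac1{\zeta_L}\sum_{r=1}^L\frac{\ln T_r(j)}{r^3}.
\]
From $a_j^r\le T_r(j)\le La_j^r$ we get $u_j+7H\le\Psi_j\le u_j+8H$. Fix $j<L$ and put $S_r=T_r(j)/a_j^r$. Then \eqref{eq:key} gives $\sum_{r\le L}S_r/r\le\Psi_j$. Also
\[
\ln T_r(j)-\ln T_r(j+1)=-\ln(1-1/S_r)\ge1/S_r.
\]
By the Cauchy--Schwarz inequality,
\[
\Psi_{j+1}-\Psi_j\ge\frac1{\zeta_L}\sum_{r=1}^L\frac1{r^3S_r}
\ge\frac{\zeta_L}{\sum_{r\le L}S_r/r}\ge\frac{\zeta_L}{\Psi_j}.
\]
Hence $\Psi_{j+1}^2\ge\Psi_j^2+2\zeta_L$. Since $\Psi_1\ge7$ and $\zeta_L\ge\pi^2/6-1/L$, we obtain
\[
\Psi_L^2\ge49+2(L-1)\zeta_L\ge\pi^2L/3.
\]
So $u_L\ge\pi\sqrt{L/3}-8H$, which is (a).

(b) If $\gamma<2a_\ell$, then $q_\ell(\gamma)\ge\lfloor n_\ell/2\rfloor/n_\ell\ge1/3$. Put $m=\lfloor2.5u_L+8\rfloor$, so that $(2/3)^{m-1}\le a_L/8$. Suppose that $j+m\le L$ and $a_{j+m}>\frac34a_j$. Then \eqref{eq:C1} gives $C_{j+m-1}\le\frac98a_j<2a_{j+m}$. Now \eqref{eq:C2} gives $C_{j+m}\le\frac34a_j<a_{j+m}$, contradicting \eqref{eq:C1}.

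So $a_{j+m}\le\frac34a_j$ whenever $j+m\le L$, and $u_L\ge\lfloor L/m\rfloor\ln(4/3)$. Therefore
\[
L\le(2.5u_L+8)(3.5u_L+1)\le(3u_L+6)^2,
\]
which is (b).
\end{proof}

\begin{remark}
Both bounds are governed by the balance $\prod_{i>j}(1-a_i/a_j)\approx a_j$. If $\ln(1/a_j)$ has value $u$ and slope $u'$ in $j$, the product is about $\exp(-\pi^2/(6u'))$. The balance then reads $uu'=\pi^2/6$, whose solution is $u=\pi\sqrt{j/3}$. This heuristic explains the choice of $\alpha_j$.
\end{remark}

The stages in Theorem~\ref{thm:lower} are discontinuous, and they treat the two directions of the line differently. Both features are necessary.

\begin{theorem}\label{thm:tame}
Suppose that every stage of a pipeline satisfies $E_\ell(-z)=-E_\ell(z)$, or that $d=1$ and every stage is continuous. Then
\[
b(F_L)\le\prod_{\ell=1}^L\frac{n_\ell+1}2.
\]
For odd group sizes, the iterated coordinatewise median attains this bound.
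\end{theorem}

\begin{proof}
Fix $\ell$ and put $n=n_\ell$. For a sequence $t$, let $x^m$ be the output of $E_\ell$ on $m$ copies of $t$ followed by $n-m$ zero sequences. By \eqref{eq:concat} and equivariance,
\begin{equation}\label{eq:split}
c_\ell(x^m)\le\frac mn\,c_{\ell-1}(t),\qquad c_\ell(x^m-t)\le\frac{n-m}n\,c_{\ell-1}(-t).
\end{equation}
Under the first hypothesis there is an unbounded $t$ with $c_{\ell-1}(t)=c_{\ell-1}(-t)=a_{\ell-1}$. Take $m=\lceil n/2\rceil$. One of $x^m$ and $x^m-t$ is unbounded, so $a_\ell\le\frac{n+1}{2n}a_{\ell-1}$.

Under the second hypothesis, let $a_\ell^+$ and $a_\ell^-$ be the least costs of sequences unbounded above and below, respectively. Each set $\D([-R,R],m)$ is star-shaped about $0$, so its image under $F_{\ell-1}$ is an interval. Hence $t=(1,2,3,\dots)$ satisfies $c_{\ell-1}(\pm t)=a_{\ell-1}^\pm$. Let $m\in\{1,\dots,n\}$ be least such that $x^m$ is unbounded above. Then $x^{m-1}-t$ is unbounded below, and \eqref{eq:split} gives
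\[
a_\ell^+a_\ell^-\le\frac{m(n-m+1)}{n^2}\,a_{\ell-1}^+a_{\ell-1}^-\le\Big(\frac{n+1}{2n}\Big)^2a_{\ell-1}^+a_{\ell-1}^-.
\]
Since $a_L\le\sqrt{a_L^+a_L^-}$, the bound follows. The claim about medians follows from Theorem~\ref{thm:general}(a).
\end{proof}

\section{Applications}

\subsection{Application 1: Composing with a Median}

Suppose that each of $n$ sites reports an arbitrary equivariant estimate $E_1$ with $b_1\geq 1$, and that a server takes the coordinatewise median of the reports. For odd $n$ we have $b_2=n-b_2+1$. So Theorem~\ref{thm:range} gives exactly $b(E)=b_1(n+1)/2$. This covers percentiles and other one-sided first stages, for which the onto condition fails. More generally, \eqref{eq:range} gives the asymptotic product rule whenever either equivariant stage has breakdown point $1/2$. To exceed the product, both stages must be less robust than the median.

\subsection{Application 2: Deep Aggregation Trees}

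On a ternary tree with $N=3^L$ leaves, the remedian is broken by $2^L\approx N^{0.631}$ outliers. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the number needed to break the best equivariant pipeline on the same tree is $Ne^{-\Theta(\sqrt{\log N})}=N^{1-o(1)}$. For large groups, the guarantee of Theorem~\ref{thm:lower} exceeds the value $2^{-L}$ of the remedian for every $L\ge30$. We have not optimized this threshold.

\section{Discussion}

The product rule describes composition exactly when the first stage can reach every output as cheaply as it can break down. Outside that case, the stages can cooperate. For translation equivariant stages on large groups, the best possible cooperation changes the loss from $2^{-L}$ to $L^{\pm O(1)}e^{-\pi\sqrt{L/3}}$.

\paragraph{The definition of breakdown.}
As in~\cite{TP16}, the uncorrupted points may move within a bounded set. The replacement breakdown point at a fixed sample~\cite{DH83} is never smaller than ours. So Theorem~\ref{thm:lower} also holds for that definition, at every sample. We claim the upper bounds only for the definition used here.

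\paragraph{Breakdown and bias.}
Our construction settles an extremal question and is not meant for direct use. Below the breakdown point its output is bounded, but the bound is enormous. Remark~\ref{rem:mean} restores accuracy only on data of a prescribed diameter. We do not know the optimal rate if the bias must be at most a constant multiple of the spread of the clean data.

\paragraph{Remaining gaps.}
We have not determined the power of $L$ in the optimum, or the constant in the exponent for a fixed small group size. We also do not know whether continuous stages can beat $2^{-L}$ in dimension two or more.

\end{document}
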